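\documentclass[11pt]{amsart}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Sp}{\mathbb S}
\newcommand{\rb}{\widetilde\beta}
\newcommand{\W}{\mathcal W}
\newcommand{\one}{\mathbf 1}

\title[Distribution-Free Laws for Activated Sets]{Distribution-Free Laws for the Activated Set of a Neuron in ReLU Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Almost surely, a neuron of a randomly initialized ReLU network is stably unactivated exactly when the set of inputs that activate it is empty. For a neuron in the second layer, the probability of this event is known to be the same for all symmetric distributions when the input dimension $n_0$ and the first width $n_1$ satisfy $n_1\le n_0+1$. We ask which topological features of the activated set are distribution-free in this sense. If $n_1\le n_0+1$, we prove that the entire law of its homotopy type is distribution-free, and we compute that law. If $n_1\ge n_0+2$, we prove that a linear combination of its reduced Betti numbers has a distribution-free mean only if it is a multiple of the reduced Euler characteristic. In particular, the probability of being stably unactivated depends on the distribution at every such width. We compute the mean Euler characteristic exactly for every neuron of every architecture. Finally, we show that for a wide first layer the choice of distribution can change the probability of being stably unactivated by a factor exponential in $n_0$, and that this probability need not decrease with the width.
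\end{abstract}

\maketitle

\section{Introduction and Main Results}\label{sec:intro}

A fully-connected ReLU network with architecture $(n_0,n_1,\ldots,n_L)$ assigns to each of its neurons a piecewise linear \emph{pre-activation} $f:\R^{n_0}\to\R$. We call
\[
U=\{x\in\R^{n_0}\mid f(x)>0\}
\]
the \emph{activated set} of the neuron. For an output neuron, $U$ is a decision region. A hidden neuron is \emph{stably unactivated} if $U$ is empty and remains empty under all small changes of the parameters. Such neurons keep the functional dimension of the network below its upper bound \cite[Theorem 7.3]{GLMW}, so one would like to know how often they occur at initialization.

Call an initialization \emph{symmetric} if all weights and biases are independent and those of layer $\ell$ have a common law $\mu_\ell$, which has no atoms and is symmetric about $0$. Brownlowe, Cornwell, Montes, Quijano, Stulman and Zhang \cite{BCMQSZ} proved that a neuron in the second layer is then stably unactivated with probability
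\begin{equation}\label{eq:known}
\frac1{2^{n_1+1}}\quad\text{if } n_1\le n_0,
\qquad\qquad
\frac{2^{n_0}+1}{4^{n_0+1}}\quad\text{if } n_1=n_0+1.
\end{equation}
These values are \emph{distribution-free}: they are the same for every symmetric initialization. The second is surprising, since its proof passes through probabilities that are never evaluated and that cancel in the last line.

In this article we ask how far this phenomenon extends. Emptiness is only the simplest topological property of $U$. Which features of its topology are distribution-free, and for which widths? In the range covered by \eqref{eq:known}, all homotopy invariants are.

\begin{theorem}\label{thm:narrow}
Let $U$ be the activated set of a neuron in the second layer, under a symmetric initialization. If $n_1\le n_0$, then $U$ is almost surely empty or contractible. If $n_1=n_0+1$, then $U$ is almost surely empty, contractible, or homotopy equivalent to a sphere, and
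\[
\P(U\simeq \Sp^{k-1})=\binom{n_0}{k}\frac1{4^{n_0+1}},\qquad 1\le k\le n_0 .
\]
In both cases $\P(U=\emptyset)$ is given by \eqref{eq:known}.
\end{theorem}

The second value in \eqref{eq:known} equals $2^{-n_1-1}+4^{-n_0-1}$. Its first summand is the probability that all the parameters of the neuron are negative. Its second summand is the case $k=0$ of the binomial law above, with $\Sp^{-1}=\emptyset$.

One invariant, the Euler characteristic $\chi$, has a distribution-free mean at every width and depth.

\begin{theorem}\label{thm:euler}
Let $(n_0,\ldots,n_L)$ be any architecture, with a symmetric initialization. The activated set of a neuron in layer $\ell$ satisfies
\[
\E\,\chi(U)=\frac12+\frac12\prod_{i=1}^{\ell-1}\Bigl(1-\frac1{2^{n_i}}\Bigr).
\]
More generally, the activated sets of $k$ distinct neurons in layer $\ell$ satisfy
\[
\E\,\chi(U_1\cap\dots\cap U_k)=\P\bigl(B\le\min\{n_0,B_1,\ldots,B_{\ell-1}\}\bigr),
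\]
where $B\sim\operatorname{Bin}(k,\frac12)$ and $B_i\sim\operatorname{Bin}(n_i,\frac12)$ are independent.
\end{theorem}

Our main result is a converse. Write $\rb_k$ for the reduced rational Betti numbers. Thus $\rb_{-1}(U)$ is $1$ if $U$ is empty and $0$ otherwise, and $\sum_{k\ge-1}(-1)^k\rb_k(U)=\chi(U)-1$.

\begin{theorem}\label{thm:converse}
Fix $n_0\ge1$ and $n_1\ge n_0+2$, and let $U$ be the activated set of a neuron in the second layer. For real numbers $c_{-1},c_0,\ldots,c_{n_0-1}$, the mean
\[
\E\sum_{k=-1}^{n_0-1}c_k\,\rb_k(U)
\]
is distribution-free if and only if $c_k=(-1)^kc_0$ for all $k$.
\end{theorem}

In particular, no single Betti number has a distribution-free mean at these widths. The case of $\rb_{-1}$ shows that \eqref{eq:known} is a complete list.

\begin{cor}\label{cor:sharp}
The probability that a neuron in the second layer is stably unactivated is distribution-free if and only if $n_1\le n_0+1$.
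\end{cor}

For a wide first layer, the dependence on the distribution can be large. Let $E_{n_1}$ be the event that a given neuron in the second layer is stably unactivated when the first layer has width $n_1$.

\begin{theorem}\label{thm:wide}
For every $n_0\ge1$ and $\delta>0$ there is a symmetric law $\mu_1$, with a density, for which the following hold.
\begin{itemize}
\item[(a)] If $\mu_2$ is standard normal, then $\P(E_{n_1})<(\frac12+\delta)4^{-n_0}$ for all large $n_1$.
\item[(b)] There is a symmetric law $\mu_2$, with a density, such that $\P(E_{n_1})<(\frac12+\delta)4^{-n_0}$ for some $n_1$, while
\[
\liminf_{n_1\to\infty}\P(E_{n_1})\ge 3^{-n_0-1}.
\]
\end{itemize}
\end{theorem}

\begin{remark}
For $n_0\ge2$ and small $\delta$, part (b) shows that widening the first layer can increase $\P(E_{n_1})$. This corrects an assertion in \cite[\S6.2]{BCMQSZ}. The argument there slices the image of the first layer by a coordinate hyperplane, but that slice is the image of only a half-space of inputs. The theorems of \cite{BCMQSZ} are not affected.
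\end{remark}

The topology of decision regions has been studied from several directions. Grigsby and Lindsey \cite{GL} showed that a decision region of a generic network with architecture $(n,n+1,1)$ has at most one bounded component. A Morse theory for ReLU networks is developed in \cite{GLM}, and bounds on the largest attainable Betti numbers are given in \cite{EG}. For random networks, Masden \cite{Masden} computed Betti numbers of decision boundaries experimentally, and the mean boundary volume of the infinite-width Gaussian limit is found in \cite{DMSV}. Theorems \ref{thm:narrow}--\ref{thm:converse} differ from these results in being exact statements about finite random networks, over all symmetric initializations.

Several of our tools have precedents. Averaging over signs to obtain a distribution-free answer goes back to Wendel \cite{Wendel} and is the method of \cite{BCMQSZ}. Hanin and Nica \cite[Proposition 2]{HN} showed that, at one fixed input, the Jacobian of a random ReLU network has the law of a product of randomly masked matrices. Lemma \ref{lem:masks} is a deterministic form of their observation, valid at all inputs at once. For networks without biases, emptiness of $U$ is known to be equivalent to a containment of zonotopes (see \cite[\S6]{FGHS}). Lemma \ref{lem:dual} extends this duality to the homotopy type, using an incidence set with convex fibers as in Agrachev's work on quadratic inequalities \cite{Agrachev}.

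The paper is arranged as follows. Section \ref{sec:background} fixes notation, and Section \ref{sec:lemmas} proves deterministic lemmas on activated sets. Theorems \ref{thm:narrow}--\ref{thm:converse} are proved in Section \ref{sec:main}, apart from the key Lemma \ref{lem:key}, whose proof occupies Section \ref{sec:key}. Section \ref{sec:wide} proves Theorem \ref{thm:wide}.

\section{Notation and Background}\label{sec:background}

Throughout, $d=n_0$, $m=n_1$, $[m]=\{1,\ldots,m\}$, and $\sigma(u)=\max\{u,0\}$. We apply $\sigma$ to vectors coordinatewise.

\subsection{Hyperplane arrangements}
An arrangement of $k$ affine hyperplanes in $\R^r$ is \emph{generic} if any $q\le r$ of them meet in dimension $r-q$ and no $r+1$ of them meet. Such an arrangement has
\begin{equation}\label{eq:regions}
\sum_{i=0}^{r}\binom ki
\end{equation}
regions \cite{Zaslavsky}. Once defining affine functions are chosen, the regions correspond to the vectors in $\{+,-\}^k$ that occur as their signs.

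\subsection{Topological tools}
An open set $U\subset\R^d$ has no homology in degrees $d$ and above. When $U$ is also semialgebraic, we record its Betti numbers in the polynomial
\[
\Pi(U)=\sum_{k=0}^{d}\rb_{k-1}(U)\,t^k .
\]
Its value at $t=0$ is the indicator of $U=\emptyset$, and its value at $t=-1$ is $1-\chi(U)$. We use three standard facts.

\emph{The nerve theorem} \cite[Theorem 10.6]{Bjorner}. If a simplicial complex is a finite union of subcomplexes whose non-empty intersections are contractible, then it is homotopy equivalent to the nerve of this cover. We apply this to finite unions of convex polytopes, and to an open set covered by its intersections with finitely many polyhedra. Both kinds of cover admit compatible triangulations.

\emph{Alexander duality} \cite[\S3.3]{Hatcher}. If $X$ is a compact subpolyhedron of $\Sp^n$, then $\rb_i(\Sp^n\setminus X)=\rb_{n-i-1}(X)$. With our convention for $\rb_{-1}$, this includes $X=\emptyset$ and $X=\Sp^n$.

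\emph{Additivity of $\chi$.} If $V_1,\ldots,V_q$ are open semialgebraic subsets of $\R^d$ and $c_i\in\mathbb Z$, then
\begin{equation}\label{eq:additive}
\sum_i c_i\one_{V_i}=0\quad\Longrightarrow\quad\sum_i c_i\,\chi(V_i)=0 .
\end{equation}
Indeed, the Euler characteristic with compact supports is additive on semialgebraic sets \cite[Chapter 4]{vdD}, and on an open subset of $\R^d$ it equals $(-1)^d\chi$ by Poincar\'e duality.

\subsection{Neural networks and stably unactivated neurons}
A parameter $\theta=(W_1,{\bf b}_1,\ldots,W_L,{\bf b}_L)$ determines the pre-activations
\[
z_1(x)=W_1x+{\bf b}_1,\qquad z_\ell(x)=W_\ell\,\sigma(z_{\ell-1}(x))+{\bf b}_\ell .
\]
These are semialgebraic functions of $(\theta,x)$. By Hardt's theorem \cite[Theorem 9.3.2]{BCR}, parameter space has a finite semialgebraic partition such that a given activated set, or a given intersection of activated sets, has constant homeomorphism type on each part. Its topological invariants are therefore measurable and take finitely many values.

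Under a symmetric initialization, the zero set of a non-zero polynomial in $\theta$ has probability zero. A neuron is stably unactivated precisely on the interior of the semialgebraic set $\{\theta\mid U=\emptyset\}$, and the boundary of this set lies in such a zero set. Hence the neuron is stably unactivated with probability $\P(U=\emptyset)=\E\,\rb_{-1}(U)$.

For a neuron in the second layer we write
\[
f(x)=b+\sum_{j=1}^m w_j\,\sigma(a_j(x)),
\]
where $a_j$ is the affine function given by row $j$ of $A=(W_1\mid{\bf b}_1)$. We put $\omega=(w,b)\in\R^{m+1}$ and write $\Pi(A,\omega)$ for $\Pi(U)$. For a set $J\subset[m]$ of size $d$ whose gradients $\nabla a_j$ are independent, $v_J$ denotes the point where $a_j=0$ for all $j\in J$.

\section{Supporting lemmas on activated sets}\label{sec:lemmas}

\subsection{Replacing activations by masks}
Fix $k$ neurons in layer $\ell$, and let $Z^\theta:\R^d\to\R^k$ be the vector of their pre-activations. Let $\mathcal V$ be the set of neurons in layers $1,\ldots,\ell-1$.

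For $T\subset\mathcal V$, obtain $\theta^T$ from $\theta$ by negating the incoming weights, the bias and the outgoing weights of each neuron in $T$. A weight that joins two neurons of $T$ is negated twice. For $M\subset\mathcal V$, let $Z^\theta_M$ be the affine map obtained from $Z^\theta$ by replacing $\sigma$ with the identity at the neurons in $M$ and with the zero function at the other neurons of $\mathcal V$. An inequality $Z>0$ is understood coordinatewise.

\begin{lem}\label{lem:masks}
For every parameter $\theta$,
\[
\sum_{T\subset\mathcal V}\chi\bigl(\{Z^{\theta^T}>0\}\bigr)
=\#\bigl\{M\subset\mathcal V\bigm|\{Z^\theta_M>0\}\ne\emptyset\bigr\}.
\]
\end{lem}

\begin{proof}
Since $-\sigma(-u)=\min\{u,0\}$, the map $Z^{\theta^T}$ is computed by the network with parameter $\theta$ in which the neurons of $T$ apply $\min\{u,0\}$ and the others apply $\max\{u,0\}$.

Fix $x$. Given $M$, let $u_\nu$ be the input to the neuron $\nu$ in the computation of $Z^\theta_M(x)$, and set
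\[
T(M)=\{\nu\in M\mid u_\nu<0\}\cup\{\nu\notin M\mid u_\nu\ge0\}.
\]
With $T=T(M)$, the activation at $\nu$ sends $u_\nu$ to $u_\nu$ if $\nu\in M$, and to $0$ otherwise. Induction on the layers gives $Z^{\theta^T}(x)=Z^\theta_M(x)$. The number $u_\nu$ depends only on the part of $M$ in earlier layers, so $M$ can be recovered from $T(M)$ one layer at a time. Thus $M\mapsto T(M)$ is a bijection.

The bijection depends on $x$, but its existence for each $x$ gives the identity of functions
\[
\sum_T\one_{\{Z^{\theta^T}>0\}}=\sum_M\one_{\{Z^\theta_M>0\}} .
\]
Now apply \eqref{eq:additive}. Each set on the right is convex, so its Euler characteristic is $1$ unless it is empty.
\end{proof}

\subsection{A dual polytope}
In the rest of this section the neuron is in the second layer. Put $g_j=w_ja_j$, $P=\{j\mid w_j>0\}$ and $p=|P|$. Then
\[
f=b+\sum_{j\in P}\max\{g_j,0\}+\sum_{j\notin P}\min\{g_j,0\}.
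\]

\begin{defn}
The \textbf{dual polytope} of the neuron is
\[
Q=\Bigl\{s\in[0,1]^m\Bigm|\sum_js_j\nabla g_j=0\Bigr\}.
\]
For $s\in Q$ the function $b+\sum_js_jg_j$ is constant, and we denote its value by $h(s)$. We also set
\[
Q^-=\{s\in Q\mid h(s)\le0\},\qquad
D=\{s\in Q^-\mid s_j\in\{0,1\}\text{ for some }j\in P\}.
\]
\end{defn}

Note that $Q$ and $h$ are determined by $g_1,\ldots,g_m,b$, without reference to $P$. Let $K=[0,1]^P$, which is a point if $p=0$, and let $C\subset K$ be the coordinate projection of $Q^-$.

\begin{lem}\label{lem:dual}
The set $U$ is homotopy equivalent to $K\setminus C$. If $p\ge1$ and $C$ meets the interior of $K$, then $U\simeq\partial K\setminus C$. If $p\ge1$ and $C\subset\partial K$, then $U$ is contractible.
\end{lem}

\begin{proof}
For $u\in K$ and $x\in\R^d$, let
\[
\varphi(u,x)=b+\sum_{j\in P}u_jg_j(x)+\sum_{j\notin P}\min\{g_j(x),0\}.
\]
This function is affine in $u$ and concave in $x$. So $Y=\{\varphi>0\}$ is open in $K\times\R^d$, and both of its projections have convex fibers. Each projection is therefore a homotopy equivalence onto its image. Indeed, constant local sections can be glued by a partition of unity, and $Y$ deforms onto the resulting section along segments in the fibers.

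Since $f(x)=\max_u\varphi(u,x)$, the image of $Y$ in $\R^d$ is $U$. To find its image in $K$, let $s$ range over the points of $[0,1]^m$ that project to $u$. Linear programming duality gives
\[
\sup_x\varphi(u,x)=\sup_x\min_s\Bigl(b+\sum_js_jg_j(x)\Bigr)=\min_s\sup_x\Bigl(b+\sum_js_jg_j(x)\Bigr).
\]
The last supremum is $h(s)$ if $s\in Q$, and is $+\infty$ otherwise. Hence $\sup_x\varphi(u,x)\le0$ exactly when $u\in C$, which proves the first statement.

If $C$ contains an interior point of $K$, then radial projection from that point deforms $K\setminus C$ onto $\partial K\setminus C$, because $C$ is convex. If $C\subset\partial K$, then $K\setminus C$ is star-shaped about the center of $K$.
\end{proof}

\begin{lem}\label{lem:betti}
Writing $\beta_i(Q^-,D)$ for the relative Betti numbers, we have
\[
\Pi(U)=\sum_i\beta_i(Q^-,D)\,t^{p-i}.
\]
If $b$ varies while $g_1,\ldots,g_m$ and $P$ stay fixed, then $\Pi(U)$ can change only when $h$ vanishes at a vertex of $Q$.
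\end{lem}

\begin{proof}
If $Q^-=\emptyset$ then both sides are $0$, and if $Q^-\ne\emptyset$ and $p=0$ then both sides are $1$. Assume that $Q^-\neq\emptyset$ and $p\ge1$. The intersections of $C$ with the facets of $K$ cover $C\cap\partial K$, and their preimages in $Q^-$ cover $D$. These two covers by polytopes have the same nerve, so $D\simeq C\cap\partial K$.

If $C\subset\partial K$, then $U$ and $D$ are contractible and both sides vanish. Otherwise Lemma \ref{lem:dual}, Alexander duality in $\partial K\cong\Sp^{p-1}$, and the contractibility of $Q^-$ give
\[
\rb_{k-1}(U)=\rb_{p-k-1}(D)=\beta_{p-k}(Q^-,D).
\]

Finally, the emptiness of $Q^-$ and the nerve above are determined by which faces of $Q$ meet $Q^-$. A face does so exactly when $h\le0$ at one of its vertices.
\end{proof}

\begin{remark}\label{rem:vertices}
Suppose that $m\ge d$ and that the arrangement $\{a_j=0\}$ is generic. A vertex $s$ of $Q$ has at most $d$ coordinates in $(0,1)$. Choose a set $J$ of size $d$ containing their indices. Evaluating at $v_J$ gives $h(s)=b+\sum_{j\in T}g_j(v_J)$, where $T=\{j\notin J\mid s_j=1\}$.
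\end{remark}

\subsection{Walls}
Suppose that $m\ge d$ and that the arrangement of $A$ is generic. The value of $f$ at a vertex $v_J$, and the slope of $f$ along an unbounded edge of the arrangement with direction $u$, are linear forms in $\omega$. Their coefficient vectors are
\begin{equation}\label{eq:normals}
\bigl(\sigma(a_1(v_J)),\ldots,\sigma(a_m(v_J)),1\bigr)
\qquad\text{and}\qquad
\bigl(\sigma(W_1u),0\bigr).
\end{equation}
The kernels of the non-zero forms among these are the \emph{walls} of $A$.

\begin{lem}\label{lem:walls}
The function $\Pi(A,\cdot)$ is locally constant off the walls of $A$.
\end{lem}

\begin{proof}
Cover $U$ by its intersections with the closed regions of the arrangement. These sets are convex, since $f$ is affine on each closed region. A non-empty intersection of closed regions is a pointed polyhedron, whose vertices and unbounded edges are vertices and unbounded edges of the arrangement. It meets $U$ exactly when $f$ is positive at one of its vertices or has positive slope along one of its unbounded edges. So the signs of the linear forms above determine the nerve of the cover.
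\end{proof}

\section{Proof of the Main Results}\label{sec:main}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:narrow}}]
Negating both $a_j$ and $w_j$ preserves the law of the parameters, fixes $g_j$, and changes whether $j\in P$. Hence $P$ is a uniformly random subset of $[m]$, independent of $(g_1,\ldots,g_m,b)$. The law of this tuple is also invariant under negating any of its entries.

Suppose that $Q=\{0\}$. Then $C$ is empty if $b>0$ and is a vertex of $K$ if $b<0$. By Lemma \ref{lem:dual}, $U$ is contractible except on the event
\[
E^-=\{P=\emptyset,\ b<0\},
\]
where it is empty. This event has probability $2^{-m-1}$. If $m\le d$, then $Q=\{0\}$ almost surely, which settles that case.

Let $m=d+1$. Almost surely the vectors $\nabla g_j$ satisfy one linear relation up to scale, and its coefficients are non-zero with distinct absolute values. The coefficients all have the same sign with probability $2^{-d}$. In that case $Q$ is a segment $[0,q]$, where one coordinate $q_{j^*}$ equals $1$ and the others lie in $(0,1)$. Otherwise $Q=\{0\}$. Negating $b$ and all the $g_j$ preserves $Q$ and negates $h$, and $h(q)\ne0$ almost surely. So the event
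\[
G=\{Q=[0,q]\text{ and }h(q)<0\}
\]
has probability $2^{-d-1}$.

Off $G$, the set $Q^-$ is empty if $b>0$. If $b<0$, it is either $\{0\}$ or a segment from $0$ to an interior point of $[0,1]^m$. A sphere with one point removed is contractible, so Lemma \ref{lem:dual} again shows that $U$ is contractible unless $E^-$ occurs.

On $G$, we have $Q^-=[0,q]$ if $b<0$. If $b>0$, then $Q^-=[q',q]$ with $q'$ interior to $[0,1]^m$. For $p\ge1$, the projection of $q$ lies in $\partial K$ exactly when $j^*\in P$. Counting the points of $C\cap\partial K$, and treating $p=0$ directly, we obtain the following homotopy types.
\[
\begin{array}{c|cc}
 & j^*\in P & j^*\notin P\\ \hline
b<0 & \Sp^{p-2} & \text{contractible, or empty if }p=0\\
b>0 & \text{contractible} & \Sp^{p-1}
\end{array}
\]
The two entries that contain spheres form an event $G'$ of probability $2^{-d-2}$, disjoint from $E^-$. On $G'$ we have $U\simeq\Sp^{k-1}$ with $k=|P\setminus\{j^*\}|$, and the conditional law of $k$ is $\operatorname{Bin}(d,\frac12)$. Each $k\in\{0,\ldots,d\}$ therefore arises in this way with probability $\binom dk4^{-d-1}$. Outside $G'\cup E^-$, the set $U$ is contractible.
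\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:euler}}]
Each $\theta^T$ has the law of $\theta$. Taking expectations in Lemma \ref{lem:masks} gives
\begin{equation}\label{eq:mean}
\E\,\chi(U_1\cap\dots\cap U_k)=2^{-|\mathcal V|}\sum_{M\subset\mathcal V}\P\bigl(\{Z^\theta_M>0\}\ne\emptyset\bigr).
\end{equation}
Fix $M$, let $m_i$ be the number of its neurons in layer $i$, and set $r=\min\{k,d,m_1,\ldots,m_{\ell-1}\}$. The linear part of $Z^\theta_M$ has rank at most $r$. Almost surely any $r$ of its rows are independent. Indeed, a suitable minor is a non-zero polynomial, as one sees by placing weight $1$ on $r$ disjoint paths through $M$ and weight $0$ elsewhere. The biases of layer $\ell$ are independent of the other parameters, so almost surely no $r+1$ coordinates of $Z^\theta_M$ vanish together.

Thus, modulo the kernel of the linear part, the coordinates of $Z^\theta_M$ define a generic arrangement in $\R^r$. By \eqref{eq:regions} they take $\sum_{i\le r}\binom ki$ sign vectors, and this count is also correct for $r=0$. Negating the incoming weights and biases of any of the $k$ neurons preserves the law, so all $2^k$ sign vectors are equally likely to occur. Therefore
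\[
\P\bigl(\{Z^\theta_M>0\}\ne\emptyset\bigr)=\P\bigl(B\le\min\{d,m_1,\ldots,m_{\ell-1}\}\bigr).
\]
For uniformly random $M$, the $m_i$ are independent binomial variables, so \eqref{eq:mean} gives the general formula. For $k=1$, the event in that formula is that $B=0$ or that every $B_i$ is positive.
\end{proof}

The proof of Theorem \ref{thm:converse} requires more work. A symmetric initialization is invariant under arbitrary rearrangements of the parameters within a layer, and we must rule out cancellation among all of them. Let $\Gamma=\Gamma_1\times\Gamma_2$, where $\Gamma_1$ is the group of signed permutations of the $m(d+1)$ entries of $A$, and $\Gamma_2$ is the group of signed permutations of the $m+1$ entries of $\omega$. Define
\[
\overline\Pi(A,\omega)=\sum_{(\gamma_1,\gamma_2)\in\Gamma}\Pi(\gamma_1A,\gamma_2\omega).
\]

\begin{lem}\label{lem:key}
Let $m\ge d+2$ and $1\le k\le d$. There is a non-empty open set of matrices with the following property. If $A$ belongs to this set and its entries are algebraically independent over $\mathbb Q$, then $\overline\Pi(A,\cdot)$ is constant on each of two non-empty open sets, and the two values differ by a non-zero multiple of $(1+t)^k$.
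\end{lem}

We prove this lemma in Section \ref{sec:key}.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:converse}}]
Sufficiency follows from Theorem \ref{thm:euler}. For necessity, let $\lambda$ be the linear functional on polynomials of degree at most $d$ with $\lambda(t^k)=c_{k-1}$. Suppose that $\E\,\lambda(\Pi)=c$ for every symmetric initialization. Then
\[
\psi=\lambda(\overline\Pi)-|\Gamma|\,c
\]
is a bounded $\Gamma$-invariant function with mean zero under every symmetric initialization.

We claim that $\psi=0$ Lebesgue almost everywhere. This is the classical polarization argument for symmetric statistics \cite{Halmos}. For each entry $e$ of $(A,\omega)$, choose a bounded symmetric Borel set $X_e\subset\R$ of positive measure and a number $\xi_e>0$. Give each of the two layers the density proportional to $\sum\xi_e\one_{X_e}$, where the sum is over the entries of $(A,\omega)$ in that layer. After we clear the normalizing constants, the mean of $\psi$ is a polynomial in the $\xi_e$ that vanishes on the positive orthant. By permutation invariance, its coefficient of $\prod_e\xi_e$ is a positive multiple of $\int_{\prod X_e}\psi$. All these integrals therefore vanish. Since $\psi$ is even in each coordinate, its integral over every box in the positive orthant vanishes, and the claim follows.

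By Fubini's theorem, almost every $A$ has the property that $\psi(A,\cdot)=0$ almost everywhere. Almost every $A$ also has algebraically independent entries. Lemma \ref{lem:key} now gives $\lambda((1+t)^k)=0$ for $1\le k\le d$. These powers span the polynomials of degree at most $d$ that vanish at $-1$. So $\lambda$ is a multiple of evaluation at $-1$, which is the required conclusion.
\end{proof}

Corollary \ref{cor:sharp} follows from \eqref{eq:known} and from Theorem \ref{thm:converse}, applied with $c_{-1}=1$ and all other coefficients zero.

\section{Proof of Lemma \ref{lem:key}}\label{sec:key}

We will compute the jump of $\overline\Pi(A,\cdot)$ across one hyperplane. We first determine which terms of $\overline\Pi$ can jump there. We then choose $A$ so that each jump can be read from a polygon.

\subsection{The terms that share a wall}
Let $A$ have algebraically independent entries. Fix $I\subset[m]$ of size $d$, and put
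\[
S=[m]\setminus I,\qquad y_j=a_j(v_I),\qquad
\W=\Bigl\{\omega\Bigm|b+\sum_{j\in S}w_jy_j=0\Bigr\}.
\]
Note that $|S|\ge2$, and that $y_j\ne0$ exactly for $j\in S$. Call $(\gamma_1,\gamma_2)\in\Gamma$ \emph{relevant} if $\gamma_2\W$ is a wall of $\gamma_1A$.

Let $\Gamma_0\subset\Gamma$ be generated by the simultaneous permutations of the rows of $A$ and the coordinates of $w$, together with the signed permutations of the first $d$ columns of $A$. These operations relabel neurons or change coordinates on the input. They preserve $\Pi$ and carry walls to walls, so the relevant elements form a union of cosets $\Gamma_0\gamma$.

\begin{lem}\label{lem:relevant}
Each coset of relevant elements contains exactly one element of the following form, and every element of this form is relevant.
\begin{itemize}
\item Each row $a_j$ is multiplied by a sign $\rho_j$, where $\rho_j=\operatorname{sign}(y_j)$ for $j\in S$.
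\item For some sign $\epsilon$, the bias $b$ becomes $\epsilon b$, and $w_j$ becomes $\epsilon\rho_jw_j$ for $j\in S$.
\item The weights $w_i$ with $i\in I$ undergo an arbitrary signed permutation.
\end{itemize}
\end{lem}

\begin{proof}
For an element of this form, the new pre-activation takes the value $\epsilon(b+\sum_{j\in S}w_jy_j)$ at $v_I$, so the element is relevant. An element of $\Gamma_0$ that acts on $A$ only by signs of rows must fix the last column, and hence is the identity. So distinct elements of this form lie in distinct cosets.

Now let $(\gamma_1,\gamma_2)$ be relevant, and put $A'=\gamma_1A$. The vector $\gamma_2(y,1)$ is proportional to one of the vectors \eqref{eq:normals} for $A'$. Ratios of non-zero coordinates of these vectors are values of rational functions of $A$, with rational coefficients. By algebraic independence, equal values come from equal rational functions.

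The ratio $y_j/1$ is homogeneous of degree one for $j\in S$. In a vector of the second kind in \eqref{eq:normals}, every ratio has degree zero. In a vector of the first kind, a ratio has degree one only if its denominator is the last coordinate. Hence the wall comes from a vertex $v'_{I'}$ of the arrangement of $A'$, the element $\gamma_2$ sends $b$ to $\pm b$, and the constant of proportionality is $\pm1$. Counting non-zero coordinates, we see that $\gamma_2$ induces a bijection $j\mapsto j'$ from $S$ to $[m]\setminus I'$ with
\begin{equation}\label{eq:match}
a'_{j'}(v'_{I'})=|y_j|.
\end{equation}

Write $A_J$ for the submatrix with rows in $J$, and $W_J$ for its first $d$ columns. By Cramer's rule, $y_j=\pm\det A_{I\cup j}/\det W_I$. A determinant of distinct indeterminates is irreducible over $\mathbb Z$, so \eqref{eq:match} gives the polynomial identities
\begin{equation}\label{eq:dets}
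\det A'_{I'\cup j'}=\pm\det A_{I\cup j}\quad(j\in S),\qquad \det W'_{I'}=\pm\det W_I .
\end{equation}
Since $|S|\ge2$, the variables common to all the polynomials $\det A_{I\cup j}$ are those of $A_I$. It follows that $A'_{I'}$ contains the same variables as $A_I$, and that row $j'$ of $A'$ contains the same variables as row $j$ of $A$.

Two variables of a square matrix lie in a common row or column exactly when no monomial of its determinant contains both. The rows and columns are the maximal sets of variables that are pairwise related in this way. Thus $\gamma_1$ carries the rows and columns of $A_{I\cup j}$ to the rows and columns of $A'_{I'\cup j'}$. As row $j$ goes to a row, all rows go to rows and all columns go to columns. The permutation of the columns can be read from $A_I$, so it does not depend on $j$. It fixes the last column, by the second identity in \eqref{eq:dets}.

After composing with an element of $\Gamma_0$, we may therefore assume that $I'=I$, that $j'=j$, and that $A'_{il}=\zeta_{il}A_{il}$ for some signs $\zeta_{il}$. Compare two monomials in \eqref{eq:dets} that differ by a transposition. This gives $\zeta_{il}\zeta_{i'l'}=\zeta_{il'}\zeta_{i'l}$ for $i,i'\in I\cup j$. Every row of $\zeta$ is thus equal, up to sign, to one fixed row indexed by $I$. So $\zeta_{il}=\rho_i\rho'_l$, where we may take $\rho'_{d+1}=1$. A further element of $\Gamma_0$ removes the signs $\rho'_l$. Now \eqref{eq:match} gives $\rho_j=\operatorname{sign}(y_j)$ for $j\in S$, and the proportionality of the two normal vectors gives the stated form of $\gamma_2$.
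\end{proof}

When all coordinates of $w$ are positive, Lemma \ref{lem:relevant} has the following interpretation. The relevant cosets are indexed by a sign $\epsilon$, a permutation $\tau$ of $I$, a vector $\kappa\in\{\pm1\}^I$, and an arbitrary subset $P\cap I$ of $I$. Put $\tau(j)=j$ and $\kappa_j=1$ for $j\in S$. The corresponding neuron has bias $\epsilon b$ and
\begin{equation}\label{eq:terms}
g_j=\epsilon\,\kappa_j\,w_{\tau(j)}\,a_j,\qquad P\cap S=\{j\in S\mid\epsilon y_j>0\}.
\end{equation}

\subsection{Choosing the first layer}
Put $N=d+2$ and $r=N-k$, so that $2\le r\le N-1$. We take $I=[N]\setminus\{r,r+1\}$. Choose angles $0=\phi_1<\dots<\phi_N=\pi/2$. Let $\nabla a_2,\ldots,\nabla a_{N-1}$ be a basis of $\R^d$, and set
\[
\nabla a_1=-\sum_{i=2}^{N-1}\cos\phi_i\,\nabla a_i,\qquad
\nabla a_N=-\sum_{i=2}^{N-1}\sin\phi_i\,\nabla a_i,\qquad
\nabla a_j=-\sum_{i=2}^{N-1}\nabla a_i\quad(j>N).
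\]
Let $Q_0\subset[0,1]^N$ and $h_0$ be the dual polytope and its function for the data $a_1,\ldots,a_N,b$. On $Q_0$ we have $s_j=s_1\cos\phi_j+s_N\sin\phi_j$. In the coordinates $(s_1,s_N)$, then, $Q_0$ is a polygon circumscribed about a quarter of the unit disc. Its boundary consists of two edges on the axes, which meet at the origin, and a chain of edges
\[
e_j=Q_0\cap\{s_j=1\},\qquad j=1,\ldots,N.
\]
For $1\le j<N$, let $q_j$ be the common endpoint of $e_j$ and $e_{j+1}$.

Since $h_0(s)=b+\sum_{j\le N}s_ja_j(0)$, the biases can be chosen to make $h_0$ any affine function on $Q_0$. Choose them, with $b=b_0$, so that $h_0$ is positive at the origin and vanishes on the line through $q_r$ and the midpoint of $e_1$. The functions $s_r,s_{r+1}$ are coordinates on the plane of $Q_0$. So the gradients indexed by $I$ are independent, and $v_I$ is defined. Choose the remaining biases so that $y_j>0$ for $j>N$. The following properties hold.
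\begin{itemize}
\item[(i)] For $b=b_0=-y_r-y_{r+1}$, the function $h_0$ vanishes at $q_r$, is negative at $q_1,\ldots,q_{r-1}$, and is positive at all other vertices of $Q_0$.
\item[(ii)] We have $y_r<0$, and $y_j>0$ for all other $j\in S$.
\item[(iii)] The vector $-\nabla a_r-\nabla a_{r+1}$ has positive coordinates in the basis $(\nabla a_i)_{i\in I}$.
\item[(iv)] For $j=1$ and for $j\ge N$, the vector $-\nabla a_j$ has positive coordinates in the basis $\nabla a_2,\ldots,\nabla a_{N-1}$.
\end{itemize}
To check (ii), evaluate at $v_I$ to obtain $h_0=b+y_rs_r+y_{r+1}s_{r+1}$. When we leave $q_r$ along $e_r$, both $s_{r+1}$ and $h_0$ decrease. When we leave $q_r$ along $e_{r+1}$, the coordinate $s_r$ decreases and $h_0$ increases. The coordinates in (iii) are the entries of $q_r$ indexed by $I$.

These properties, and the description of the edges of $Q_0$, persist in a neighborhood of this matrix, with $b_0$ defined as in (i). That neighborhood is the open set in Lemma \ref{lem:key}. Fix a matrix $A$ in it with algebraically independent entries.

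\subsection{Choosing where to cross the wall}
Consider the numbers
\begin{equation}\label{eq:numbers}
\sum_{j\in T}a_j(v_J),\qquad J\subset[m],\quad |J|=d,\quad T\subset[N]\setminus J.
\end{equation}
Only the one with $(J,T)=(I,\{r,r+1\})$ equals $-b_0$. Indeed, regard such a number as a rational function of $A$. If $T\ne\emptyset$, its derivative with respect to the bias of neuron $j$ is $1$ for $j\in T$, is non-constant for $j\in J$, and is $0$ otherwise. So the function determines $(J,T)$. Fix $\eta>0$ such that all the other numbers \eqref{eq:numbers} differ from $-b_0$ by more than $2\eta$.

Let $w^0=(1,\ldots,1,0,\ldots,0)$, with $N$ ones. Every permutation of $I$ fixes $w^0$. We take $w$ with positive coordinates, sufficiently close to $w^0$ for the finitely many uses below. Let $\omega^*=(w,b^*)$ be the corresponding point of $\W$, so that $|b^*-b_0|<\eta$. Since $w$ ranges over an open set, we may require that $\omega^*$ lie on none of the following hyperplanes except $\W$ itself:
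\begin{itemize}
\item the preimages under $\gamma_2$ of the walls of $\gamma_1A$, for $(\gamma_1,\gamma_2)\in\Gamma$;
\item the kernels of the forms $b+\sum_{j\in T}\kappa_jw_{\tau(j)}a_j(v_J)$, for all $\kappa$, $\tau$, $J$ and $T\subset[m]\setminus J$.
\end{itemize}

The hyperplane $\W$ cuts a small ball about $\omega^*$ into two open halves. By Lemma \ref{lem:walls}, every term of $\overline\Pi(A,\cdot)$ is constant on each half. Define the \emph{jump} of a term to be its value as $b\uparrow b^*$ minus its value as $b\downarrow b^*$. Only relevant terms can jump. So the jump of $\overline\Pi$ is $|\Gamma_0|$ times the sum of the jumps of the neurons \eqref{eq:terms}. We divide these into three cases.

\subsection{Case 1: some $\kappa_i$ is negative}
Suppose that $h$ vanishes at a vertex $s$ of $Q$ when $\omega=\omega^*$. By Remark \ref{rem:vertices} and the choice of $\omega^*$, the form $b+\sum_{j\in T}\kappa_jw_{\tau(j)}a_j(v_J)$ associated with $s$ defines $\W$. Comparing the variables that occur gives $T=S$. Thus $s_j=1$ for $j\in S$, and
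\[
\sum_{i\in I}s_i\kappa_iw_{\tau(i)}\nabla a_i=-\sum_{j\in S}w_j\nabla a_j .
\]
By (iii) and the closeness of $w$ to $w^0$, the right side has positive coordinates in the basis $(\nabla a_i)_{i\in I}$. This is impossible when some $\kappa_i$ is negative. By Lemma \ref{lem:betti}, these terms do not jump.

\subsection{Case 2: all $\kappa_i$ are positive and $\epsilon=1$}
We begin with two observations that hold for either value of $\epsilon$, provided all the $\kappa_i$ are positive.

First, let $b$ run over $[b_0-\eta,b_0+\eta]$. The slopes along unbounded edges do not change. At a vertex $v_J$ with $J\ne I$, the pre-activation keeps its sign, by the choice of $\eta$. At $v_I$ it vanishes only for $b=b^*$. By Lemma \ref{lem:walls}, the jump therefore equals the value of $\Pi$ at $b_0-\eta$ minus its value at $b_0+\eta$. By Remark \ref{rem:vertices}, the only vertex of $Q_0$ at which $h_0$ vanishes during this motion is $q_r$.

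Second, by (iv), the functions $s_1,s_N,s_{N+1},\ldots,s_m$ are coordinates on the space of relations among the $\nabla g_j$. Each of $s_2,\ldots,s_{N-1}$ is a combination of them with positive coefficients. So the inequalities $s_j\ge0$ with $1<j<N$ are redundant, and are tight on $Q$ only at the origin. Discard them. As $w\to w^0$, the remaining inequalities for $Q^-$ converge to inequalities that define
\[
R\times[0,1]^{m-N},\qquad\text{where } R=\{s\in Q_0\mid\epsilon h_0(s)\le0\}.
\]
For $b=b_0\pm\eta$, exactly $m-d$ of these inequalities are tight at each vertex of this $(m-d)$-dimensional polytope. Its combinatorial type is therefore stable under small perturbations. Hence there is a homeomorphism from $Q^-$ to $R\times[0,1]^{m-N}$ that matches the facets defined by corresponding inequalities.

Put
\[
D_0=\{s\in R\mid s_j\in\{0,1\}\text{ for some }j\in P\cap[N]\},\qquad n=|P\cap I|.
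\]
The set $D_0$ is a proper subset of $\partial Q_0$, so its components are arcs or points. Let $c$ be their number.

Now let $\epsilon=1$. By (ii) and \eqref{eq:terms}, $P\cap S=S\setminus\{r\}$, so $p=n+1+m-N$. The origin is not in $Q^-$. Thus $(Q^-,D)$ is homeomorphic to the product of the pair $(R,D_0)$ with the pair formed by $[0,1]^{m-N}$ and its boundary. This product shifts homological degrees by $m-N$, and Lemma \ref{lem:betti} gives
\begin{equation}\label{eq:polygon}
\Pi=\sum_i\beta_i(R,D_0)\,t^{n+1-i}=
\begin{cases}
t^{n+1}&\text{if }c=0,\\
(c-1)\,t^n&\text{if }c\ge1.
\end{cases}
\end{equation}

For $b=b_0+\eta$, the edges of $Q_0$ that meet $R$ are $e_1,\ldots,e_r$. For $b=b_0-\eta$, the set $R$ also contains an arc of $e_{r+1}$ beginning at $q_r$. Since $r+1\in P$ and $r\notin P$, this arc is a new component of $D_0$. So $c$ increases by one, and its initial value is zero exactly when $P\cap I\subset\{r+2,\ldots,N\}$. The jump is $-t^{n+1}$ in that situation and $t^n$ otherwise. The set $\{r+2,\ldots,N\}$ has $k-1$ elements. For each $\tau$, the sum of the jumps over $P\cap I$ is therefore
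\[
(1+t)^d-(1+t)(1+t)^{k-1}=(1+t)^d-(1+t)^k .
\]

\subsection{Case 3: all $\kappa_i$ are positive and $\epsilon=-1$}
Now $P\cap S=\{r\}$, so $p=n+1$. The origin belongs to $Q^-$, and hence to $D$. Under the homeomorphism above, $D$ corresponds to the union of the origin and the products of the arcs of $D_0$ with $[0,1]^{m-N}$. Shrinking this cube to $0$ deforms the pair onto $(R,D_0)$. So \eqref{eq:polygon} holds again.

For $b=b_0+\eta$, the set $R$ contains an arc of $e_r$ ending at $q_r$. Since $r\in P$ and $r+1\notin P$, this arc is a component of $D_0$. It disappears for $b=b_0-\eta$, while all other components remain, including the one that contains the origin. Hence the jump is $-t^n$. For each $\tau$, the sum over $P\cap I$ is $-(1+t)^d$.

Adding the three cases, we find that the jump of $\overline\Pi(A,\cdot)$ at $\omega^*$ is
\[
-|\Gamma_0|\,d!\,(1+t)^k .
\]
This completes the proof of Lemma \ref{lem:key}. \qed

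\section{Wide first layers}\label{sec:wide}

We now measure the dependence found in Corollary \ref{cor:sharp} when the first layer is wide. Two mechanisms are involved. Under a sparse first layer, an unactivated neuron must meet $2d+1$ nearly independent sign conditions. Under a heavy-tailed second layer, a few negative weights can dominate all the others.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:wide}}]
For small $\alpha>0$, let $\mu_1=\alpha\,\mathcal N(0,1)+(1-\alpha)\,\mathcal N(0,\alpha^2)$. If $X$ has this law, then $\E|X|\le2\alpha$ and $\E X^2\ge\alpha$.

(a) If $U$ is empty, then $f(0)$ and the asymptotic slopes of $f$ in the $2d$ coordinate directions are all non-positive. These quantities are
\[
b+\sum_jw_j\,\sigma(A_{j,d+1})\qquad\text{and}\qquad\sum_jw_j\,\sigma(\pm A_{ji}),\quad 1\le i\le d.
\]
After division by $\sqrt m$, they converge jointly in law to a centered Gaussian vector. Its variances equal $\frac12\E X^2$, and each of its covariances is $0$ or $\frac14(\E|X|)^2$. The correlations thus lie in $[0,2\alpha]$. As $\alpha\to0$, the probability that this vector has only non-positive coordinates tends to $2^{-2d-1}$. Fix $\alpha$ so that this probability is less than $(\frac12+\delta)4^{-d}$. This proves (a).

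(b) Let $\nu$ be the symmetric law with $\nu(\log|w|>x)=1/x$ for $x\ge1$, and put $\mu_2=(1-\eta)\,\mathcal N(0,1)+\eta\,\nu$. Fix a width $m_0$ at which the inequality in (a) holds. Replacing the normal law by $\mu_2$ changes $\P(E_{m_0})$ by at most $(m_0+1)\eta$. So the inequality still holds at $m_0$ for a small $\eta>0$, which we now fix.

Relabel the neurons of the first layer so that $|w_1|>|w_2|>\cdots$. The rows $A_j$ remain i.i.d., the signs of the $w_j$ remain independent and uniform, and the rows, signs and magnitudes are mutually independent. The tail of $\log|w|$ under $\mu_2$ is asymptotic to $\eta/x$. For fixed $T$, it follows that the numbers $m^{-1}\log|w_j|$, $j\le T+1$, converge jointly in law to $\eta/\xi_j$, where $\xi_1<\xi_2<\cdots$ are the points of a unit-rate Poisson process on $(0,\infty)$. In particular,
\begin{equation}\label{eq:gap}
|w_{T+1}|\to\infty\qquad\text{and}\qquad\frac{|w_T|}{m\,|w_{T+1}|}\to\infty
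\end{equation}
in probability.

Regard the rows as the beginning of an infinite i.i.d.\ sequence. Let $T_*$ be the least $T$ for which no $x$ satisfies $a_j(x)\le0$ for all $j\le T$. By \eqref{eq:regions} and symmetry,
\[
\P(T_*>T)=2^{-T}\sum_{i\le d}\binom Ti .
\]
So $T_*$ has the law of the time of the $(d+1)$-st head in fair coin tossing, and $\E\,2^{-T_*}=3^{-d-1}$.

Suppose that $T_*=T$. By Farkas' lemma, $\sum_{j\le T}\lambda_ja_j\equiv1$ for some $\lambda_j\ge0$. Almost surely any $d$ gradients are independent, so at least $d+1$ of the $\lambda_j$ are positive. Hence no non-zero $u$ satisfies $\nabla a_j\cdot u\le0$ for all $j\le T$. By compactness there is $c>0$, depending only on $a_1,\ldots,a_T$, such that
\[
\sum_{j\le T}\sigma(a_j(x))\ge c\,(1+|x|)\qquad\text{for all }x .
\]
If $w_1,\ldots,w_T$ are also negative, then
\[
\frac{f(x)}{1+|x|}\le-c\,|w_T|+|b|+|w_{T+1}|\sum_{j\le m}\|A_j\|\qquad\text{for all }x .
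\]
By \eqref{eq:gap} and the law of large numbers, the right side is negative with conditional probability tending to $1$. These events are disjoint for different $T$. Summing over finitely many values of $T$, and then letting their number grow, we obtain
\[
\liminf_{m\to\infty}\P(E_m)\ge\sum_T2^{-T}\,\P(T_*=T)=3^{-d-1}.\qedhere
\]
\end{proof}

Theorems \ref{thm:narrow} and \ref{thm:converse} together determine, for every pair $(n_0,n_1)$, which linear combinations of Betti numbers have a distribution-free mean in the second layer. Beyond the second layer we have proved only the positive statement, Theorem \ref{thm:euler}. We do not know exactly which deeper architectures admit further distribution-free means.

\begin{thebibliography}{GLMW22}

\bibitem[Agr90]{Agrachev}
A.~A. Agrachev, \emph{Topology of quadratic maps and Hessians of smooth maps}, J. Soviet Math. \textbf{49} (1990).

\bibitem[Bj\"o95]{Bjorner}
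A.~Bj\"orner, \emph{Topological methods}, Handbook of Combinatorics, Elsevier, 1995.

\bibitem[BCR98]{BCR}
J.~Bochnak, M.~Coste, and M.-F. Roy, \emph{Real algebraic geometry}, Springer, 1998.

\bibitem[BCM+24]{BCMQSZ}
N.~Brownlowe, C.~R. Cornwell, E.~Montes, G.~Quijano, G.~Stulman, and N.~Zhang, \emph{Stably unactivated neurons in ReLU neural networks}, arXiv:2412.06829.

\bibitem[DMSV25]{DMSV}
S.~Di~Lillo, D.~Marinucci, M.~Salvi, and S.~Vigogna, \emph{Fractal and regular geometry of deep neural networks}, arXiv:2504.06250.

\bibitem[vdD98]{vdD}
L.~van~den Dries, \emph{Tame topology and o-minimal structures}, Cambridge University Press, 1998.

\bibitem[EG23]{EG}
E.~Ergen and M.~Grillo, \emph{Topological expressivity of ReLU neural networks}, arXiv:2310.11130.

\bibitem[FGHS25]{FGHS}
V.~Froese, M.~Grillo, C.~Hertrich, and M.~Stargalla, \emph{Parameterized hardness of zonotope containment and neural network verification}, arXiv:2509.22849.

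\bibitem[GL20]{GL}
J.~E. Grigsby and K.~Lindsey, \emph{On transversality of bent hyperplane arrangements and the topological expressiveness of ReLU neural networks}, arXiv:2008.09052.

\bibitem[GLM22]{GLM}
J.~E. Grigsby, K.~Lindsey, and M.~Masden, \emph{Local and global topological complexity measures of ReLU neural network functions}, arXiv:2204.06062.

\bibitem[GLMW22]{GLMW}
J.~E. Grigsby, K.~Lindsey, R.~Meyerhoff, and C.~Wu, \emph{Functional dimension of feedforward ReLU neural networks}, arXiv:2209.04036.

\bibitem[Hal46]{Halmos}
P.~R. Halmos, \emph{The theory of unbiased estimation}, Ann. Math. Statist. \textbf{17} (1946), 34--43.

\bibitem[HN18]{HN}
B.~Hanin and M.~Nica, \emph{Products of many large random matrices and gradients in deep neural networks}, arXiv:1812.05994.

\bibitem[Hat02]{Hatcher}
A.~Hatcher, \emph{Algebraic topology}, Cambridge University Press, 2002.

\bibitem[Mas22]{Masden}
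M.~Masden, \emph{Algorithmic determination of the combinatorial structure of the linear regions of ReLU neural networks}, arXiv:2207.07696.

\bibitem[Wen62]{Wendel}
J.~G. Wendel, \emph{A problem in geometric probability}, Math. Scand. \textbf{11} (1962), 109--111.

\bibitem[Zas75]{Zaslavsky}
T.~Zaslavsky, \emph{Facing up to arrangements: face-count formulas for partitions of space by hyperplanes}, Mem. Amer. Math. Soc. \textbf{1} (1975), no.~154.

\end{thebibliography}

\end{document}
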